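\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\Pb}{\bar{\Phi}}
\begin{document}

\begin{center}
{\bf Sharp bounds for the frequentist coverage of Bayesian credible intervals in restricted parameter space problems without a pivot}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
Let $X\sim N_p(\theta,I_p)$, let $\tau(\theta)$ be a polynomial that may be subject to a lower bound, and give $\theta$ the flat prior on the restricted space. We determine how much frequentist coverage can be secured for a $1-\alpha$ credible interval for $\tau(\theta)$, uniformly in the dimension, through the choice of its spending function. For every quadratic with nonnegative Laplacian and every $\alpha\le 1/2$, coverage $1-e\alpha$ is attainable, and no choice of spending functions improves the constant $e$. For polynomials of degree $k$ with nonnegative Laplacian, the optimal bound on non-coverage is $\Phi(\Phi^{-1}(\alpha)+\sqrt2\,\zeta+o(1))$ as $\alpha\to0$, where $\zeta$ is the largest zero of the Hermite polynomial of degree $\lceil k/2\rceil$. Without the condition on the Laplacian, no coverage above $1/2$ can be guaranteed, even for unrestricted cubics. Applications include Stein's example and products of normal means.
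}

\section{Introduction}

When a non-informative prior is truncated onto a restricted parameter space, credible intervals lose their exact frequentist coverage, but the loss can often be bounded. For a nonnegative normal mean, the $1-\alpha$ HPD interval has coverage at least $\frac{1-\alpha}{1+\alpha}$ (Roe and Woodroofe, 2000; Zhang and Woodroofe, 2003). Marchand and Strawderman (2006) extended this to symmetric pivots. Marchand and Strawderman (2013, henceforth MS) then removed symmetry by treating the division of $\alpha$ between the two posterior tails, the {\it spending function}, as something to be chosen. Under log-concavity the bound improves to $1-\frac{3\alpha}{2}$ (Marchand et al., 2008; Ghashim, Marchand and Strawderman, 2016). Duisters and Schmidt-Hieber (2020) give related results for a spike-and-slab prior.

All of these results need a pivot for the function of interest $\tau(\theta)$. For a normal mean vector, this essentially confines them to linear $\tau$, and what is known for nonlinear $\tau$ is mostly discouraging. Stein (1959) showed that flat-prior intervals for $|\theta|^2$ can have coverage near zero. Fraser (2011) places curvature of $\tau$ alongside parameter restrictions as a source of disagreement between posterior probability and confidence, and the same phenomenon underlies the false confidence theorem of Balch, Martin and Ferson (2019). On the positive side, there are asymptotic expansions for small curvature (Efron and Tibshirani, 1998), and upper credible bounds for a {\it convex} $\tau$ are conservative by a supporting hyperplane argument. This argument is in Martin (2024), who leaves open how severe the problem is for general nonlinear hypotheses. We know of no dimension-free guarantee even for an inner product of two mean vectors.

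We ask here how far the spending function of MS can take us when there is no pivot, so that curvature and a restriction are both present. The answer depends on the sign of the Laplacian of $\tau$ and on its degree. Consider the smallest worst-case non-coverage that a $1-\alpha$ credible interval can have in a given problem. Let $R_k(\alpha)$ be its supremum over all dimensions, all lower bounds on $\tau$, and all polynomials of degree at most $k$ that are subharmonic, meaning that $\Delta\tau\ge0$. Our main results are
$$
R_2(\alpha)\le e\,\alpha\ \hbox{ for all }\alpha\le\tfrac12,\qquad \lim_{\alpha\to0}\frac{R_2(\alpha)}{\alpha}=e,
$$
and, for every $k$,
$$
\lim_{\alpha\to0}\left\{\Phi^{-1}(R_k(\alpha))-\Phi^{-1}(\alpha)\right\}=\sqrt2\,\zeta_{\lceil k/2\rceil},
$$
where $\zeta_n$ is the largest zero of the Hermite polynomial $He_n$ (so $\zeta_1=0$, $\zeta_2=1$, $\zeta_3=\sqrt3$). Thus non-coverage $\alpha^{1-o(1)}$ is attainable in every degree, while a bound proportional to $\alpha$ holds in degree two and in no higher degree.

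For a quadratic, one of $\tau$ and $-\tau$ is subharmonic, so in the unrestricted problem the bound $e\alpha$ applies to {\it all} quadratics. We also identify the quadratics for which nominal coverage can be retained, and we show that the bound $\frac{1-\alpha}{1+\alpha}$ can fail for every spending function once $p=3$.

Section 2 contains the definitions and the required facts about Gaussian measures. Section 3 relates spending functions to coverage. The main results are proved in Section 4, along with an extension to unknown variance, and Section 5 gives applications.

\section{Definitions and preliminary results}

\subsection{Model, prior, and spending functions}

\begin{assumption}\label{A}
We observe $X\sim N_p(\theta,I_p)$. The function $\tau$ is a non-constant polynomial, the parameter space is $\{\theta:\tau(\theta)\ge c\}$ with $-\infty\le c<\sup\tau$, and $0<\alpha\le1/2$.
\end{assumption}

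This assumption is in force until Section 4.4. The unrestricted problem is the case $c=-\infty$. A known covariance matrix $\Sigma$ is reduced to $I_p$ by a linear change of variables, under which the role of $\Delta\tau$ is played by $\tr(\Sigma\nabla^2\tau)$.

Write $\gamma_x$ for the $N_p(x,I_p)$ distribution. It is the posterior under the flat prior on $\R^p$, and the posterior under the truncated flat prior is $\Pi_0(\cdot\,|x)=\gamma_x(\cdot\mid\tau\ge c)$. In both cases the law of $\tau$ has no atoms and its support is an interval. We denote its quantile functions by $Q(v|x)$ and $Q_0(v|x)$ respectively, with $v=0,1$ giving the ends of the support. Then
\begin{equation}\label{quant}
Q_0(v|x)\ge Q(v|x),\qquad\qquad Q(1-\alpha|x)<t\iff\gamma_x(\tau\ge t)<\alpha .
\end{equation}

\begin{definition}
Following MS, a spending function is a measurable map $\alpha(\cdot):\R^p\to[0,\alpha]$. It determines the $1-\alpha$ credible interval
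$$I(x)=[l(x),u(x)]=[\,Q_0(\alpha-\alpha(x)|x),\ Q_0(1-\alpha(x)|x)\,],$$
whose coverage is $C(\theta)=P_\theta(\tau(\theta)\in I(X))$. We set
$$R(\tau,c,\alpha)=\inf_{\alpha(\cdot)}\ \sup_{\theta:\,\tau(\theta)\ge c}\{1-C(\theta)\},$$
and let $R_k(\alpha)$ be the supremum of $R(\tau,c,\alpha)$ over all $p$, all $c$, and all subharmonic $\tau$ of degree at most $k$.
\end{definition}

\subsection{Gaussian measures}

Throughout, $Z$ is a standard normal vector and $W,W'$ are standard normal scalars, all independent. We write $\Pb=1-\Phi$ and $z_\alpha=\Phi^{-1}(1-\alpha)$, and $d(x,B)$ is the distance from $x$ to $B$. We use two classical inequalities, valid for Borel sets $B$ and $r\ge0$:
\begin{align}
\gamma_x(B)&\ge\Phi\big(\Phi^{-1}(\gamma_y(B))-|x-y|\big),\label{shift}\\
P_\theta\big(d(X,B)\le r\big)&\ge\Phi\big(\Phi^{-1}(\gamma_\theta(B))+r\big).\label{iso}
\end{align}
The first follows from the Neyman--Pearson lemma (see Kuelbs and Li, 1998). The second is the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975).

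\begin{lemma}\label{boost}
Let $U$ be a Borel set and $0<\beta\le\alpha\le1/2$. Put $P_1=P_\theta(\gamma_X(U)<\alpha)$ and $P_2=P_\theta(\gamma_X(U)>1-\beta)$.
\begin{enumerate}
\item[(a)] If there is a Borel set $M$ with $\gamma_\theta(M)\ge\frac12$ and $\gamma_y(U)\ge\frac12$ for all $y\in M$, then $P_1\le\alpha$.
\item[(b)] If $P_1\ge\alpha$, then $P_1P_2\le\alpha\beta$.
\end{enumerate}
\end{lemma}
{\bf Proof.} (a) By (\ref{shift}), $\gamma_x(U)\ge\Pb(d(x,M))$. So $\gamma_X(U)<\alpha$ implies $d(X,M)>z_\alpha$, which has probability at most $\alpha$ by (\ref{iso}).

(b) We may assume $P_1<1$ and write $P_1=\Pb(z_\alpha-m)$ with $m\ge0$. By (\ref{shift}), each point of the second event is at distance more than $z_\alpha+z_\beta$ from the first event. Hence (\ref{iso}) gives $P_2\le\Pb(z_\beta+m)$. Since $\Pb$ is log-concave and $z_\beta\ge z_\alpha-m$, we have $\Pb(z_\beta+m)/\Pb(z_\beta)\le\Pb(z_\alpha)/\Pb(z_\alpha-m)$, which is the claim. \qed

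\medskip
The next lemma is what removes the dimension from our problem. It is a version of the decomposition of a Gaussian measure into low-dimensional Gaussian measures that comes from the stochastic localization of Eldan (2013); see in particular Klartag (2018). We give a direct proof.

\begin{lemma}\label{needle}
Let $\psi:\R^p\to[0,1]$ be lower semicontinuous, and let $h$ be continuous with polynomial growth. If $E\psi(Z)>\delta>0$ and $Eh(Z)>m$, then there exist $a,v\in\R^p$ with $|v|\le1$ such that
$$E\psi(a+Wv)>\delta\qquad\hbox{and}\qquad Eh(a+Wv)>m.$$
\end{lemma}
{\bf Proof.} Approximating from below, we may take $\psi$ continuous with compact support. For $a\in\R^p$ and matrices $0\preceq S\preceq I_p$, let $\Psi(a,S)=E\psi(a+S^{1/2}Z)$ and $H(a,S)=Eh(a+S^{1/2}Z)$. Both are continuous, and $\{\Psi\ge\delta\}$ is compact. On $\{\Psi>\delta\}$ define
$$J=H-\eta\,\tr S+\eta\log(\Psi-\delta)\ \le\ H,$$
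with $\eta>0$ so small that $J(0,I_p)>m$. Since $J\to-\infty$ as $\Psi\downarrow\delta$, it has a maximizer $(a,S)$, at which $\Psi>\delta$ and $H>m$. It remains to show that $S$ has rank at most one.

If not, the range of $S$ contains a unit vector $\omega$ with $E[\psi(a+S^{1/2}Z)\,\omega'Z]=0$. Choose its sign so that $E[h(a+S^{1/2}Z)\,\omega'Z]\ge0$. For small $t>0$, change the law of the component $\omega'Z$ to $N(t,1-t^2)$. This replaces $(a,S)$ by the admissible pair
$$(a+tS^{1/2}\omega,\ S-t^2S^{1/2}\omega\omega'S^{1/2})$$
and lowers the trace by $t^2\omega'S\omega>0$. By Mehler's formula, the density of $N(t,1-t^2)$ relative to $N(0,1)$ is $\sum_jt^jHe_j(1)He_j(w)/j!$. As $He_2(1)=0$, this is $1+tw+O(t^3)$ in $L^2(\Phi)$. So $\Psi$ changes by $O(t^3)$, and $H$ decreases by at most $O(t^3)$. Therefore $J$ increases for small $t$, a contradiction. \qed

\medskip
Kwapie\'n (1994) proved that $P(g(Z)\ge Eg(Z))\ge\frac12$ for concave $g$. Lemma \ref{needle} allows us to add a bounded amount of convexity.

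\begin{lemma}\label{median}
Let $h$ have polynomial growth, and let $h(y)-\lambda|y|^2$ be concave for some $\lambda\ge0$. Then $P(h(Z)\ge Eh(Z)-\lambda)\ge\frac12$.
\end{lemma}
{\bf Proof.} If not, after adding a constant to $h$ we have $P(h(Z)<0)>\frac12$ and $Eh(Z)>\lambda$. Lemma \ref{needle} yields a function $f(w)=h(a+wv)$ such that $f(w)-\lambda w^2$ is concave, $P(f(W)<0)>\frac12$, and $Ef(W)>\lambda$. By Jensen's inequality, $f(0)\ge Ef(W)-\lambda>0$.

Let $(w_1,w_2)$ be the component of $\{f>0\}$ containing $0$. Its normal probability is less than $\frac12$, so both ends are finite. The function $g(w)=f(w)-\lambda(w-w_1)(w-w_2)$ is concave, vanishes at $w_1$ and $w_2$, and is positive at $0$. It is therefore negative outside $[w_1,w_2]$, and $P(g(W)<0)>\frac12$. But $Eg(W)=Ef(W)-\lambda-\lambda w_1w_2>0$, which contradicts Kwapie\'n's theorem. \qed

\begin{lemma}\label{bias}
For $h$ and $\lambda$ as in Lemma \ref{median}, put $\bar h=Eh(\theta+\sqrt2Z)$. Then
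$$P_\theta\big(\gamma_X(h\ge\bar h-2\lambda)<\alpha\big)\le\alpha\qquad\hbox{for all }\alpha\le\tfrac12 .$$
\end{lemma}
{\bf Proof.} The posterior mean $h_1(x)=Eh(x+Z)$ satisfies the same hypotheses as $h$, and $E_\theta h_1(X)=\bar h$. By Lemma \ref{median}, the set $M=\{h_1\ge\bar h-\lambda\}$ has $\gamma_\theta(M)\ge\frac12$. For $y\in M$, the same lemma gives $\gamma_y(h\ge\bar h-2\lambda)\ge\gamma_y(h\ge h_1(y)-\lambda)\ge\frac12$. Now apply Lemma \ref{boost}(a). \qed

\subsection{Checklist}

The following notation is used in the rest of the paper.
\begin{itemize}
\item $Q$, $Q_0$: posterior quantile functions of $\tau$ under the flat and truncated priors
\item $\varepsilon_\alpha(\theta)=P_\theta(Q(1-\alpha|X)<\tau(\theta))$: error rate of the flat-prior upper bound
\item $R(\tau,c,\alpha)$, $R_k(\alpha)$: best attainable worst-case non-coverage
\item $\phi$, $\phi_p$: standard normal densities on $\R$ and $\R^p$
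\item $t_+=\max(t,0)$ and $t_-=\max(-t,0)$
\item $\zeta_n$: largest zero of the Hermite polynomial $He_n$ (orthogonal for $\phi$)
\end{itemize}

\section{Bayesian credible intervals: representations and properties}

We give two ways of assessing a credible interval. The first bounds its coverage from below through a condition on the spending function, as in MS. The second limits what any spending function can achieve.

\begin{lemma}\label{spend}
Let $\ell(X)$ be a statistic, and let the spending function satisfy
\begin{equation}\label{cond}
\alpha(x)\ge\alpha-\Pi_0(\tau<\ell(x)\,|x)\qquad\hbox{for all }x.
\end{equation}
Then $1-C(\theta)\le\varepsilon_\alpha(\theta)+P_\theta(\ell(X)>\tau(\theta))$ whenever $\tau(\theta)\ge c$. In particular, $R(\tau,c,\alpha)\le\sup_\theta\varepsilon_\alpha(\theta)$.
\end{lemma}
{\bf Proof.} By (\ref{quant}), $u(x)\ge Q_0(1-\alpha|x)\ge Q(1-\alpha|x)$. If $l(x)>\tau(\theta)$, then, since $\tau(\theta)$ lies in the support of the posterior law of $\tau$,
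$$\Pi_0(\tau<\tau(\theta)|x)<\alpha-\alpha(x)\le\Pi_0(\tau<\ell(x)|x),$$
and so $\ell(x)>\tau(\theta)$. The last statement is the case $\ell\equiv-\infty$, $\alpha(\cdot)\equiv\alpha$. \qed

\begin{lemma}\label{two}
Let $c\le\tau(\theta^0)<\tau(\theta^1)$, and let $B$ be the set of $x$ for which $[\tau(\theta^0),\tau(\theta^1)]$ has credibility greater than $1-\alpha$ under $\Pi_0(\cdot\,|x)$. Then, for every $\eta>0$,
$$R(\tau,c,\alpha)\ge\frac1{1+\eta}\int_B\min\{\eta\,\phi_p(x-\theta^0),\ \phi_p(x-\theta^1)\}\,dx .$$
\end{lemma}
{\bf Proof.} For $x\in B$, the interval $I(x)$ omits $\tau(\theta^0)$ or $\tau(\theta^1)$. Hence $\eta\{1-C(\theta^0)\}+\{1-C(\theta^1)\}$ is at least the integral. \qed

\section{Frequentist coverage properties}

\subsection{Quadratic functions}

Let $\tau(\theta)=\theta'A\theta+b'\theta+b_0$, where $A$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and $\lambda_1>0$. Define
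$$\rho=\Big(1-\frac{\tr A}{\lambda_1}\Big)_+,\qquad\kappa=e^{\rho},\qquad \ell_\beta(x)=Q(\beta|x)-2\,\tr A-2(\lambda_p)_-\,.$$
The function $\tau$ is subharmonic exactly when $\tr A\ge0$, and then $\kappa\le e$. After a rotation and a translation we may write
\begin{equation}\label{canon}
\tau(y)=\lambda_1y_1^2+V(y_2,\dots,y_p).
\end{equation}

\begin{theorem}\label{quad}
For such a $\tau$, the following hold for every $p$ and every $\alpha\le1/2$.
\begin{enumerate}
\item[(a)] $\varepsilon_\alpha(\theta)\le\kappa\alpha$ for all $\theta$. Hence $R(\tau,c,\alpha)\le\kappa\alpha$ for all $c$.
\item[(b)] Let $\tr A\ge0$ and $0<\beta\le\alpha$. Every spending function satisfying (\ref{cond}) with $\ell=\ell_\beta$ has $C(\theta)\ge1-\kappa\alpha-\beta/\kappa$ whenever $\tau(\theta)\ge c$.
\item[(c)] Let $\tr A=0$ and $c=-\infty$. The equal-tailed interval, $\alpha(\cdot)\equiv\alpha/2$, has $C(\theta)\ge1-\alpha\cosh1$ for all $\theta$.
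\end{enumerate}
\end{theorem}
{\bf Proof.} (a) Since $E\tau(\theta+\sqrt2Z)=\tau(\theta)+2\,\tr A$, Lemma \ref{bias} and (\ref{quant}) give, for all $\theta$,
\begin{equation}\label{add}
P_\theta\big(Q(1-\alpha|X)<\tau(\theta)-2\rho\lambda_1\big)\le\alpha .
\end{equation}
We now exchange the additive correction in (\ref{add}) for a factor in the error rate. In the coordinates (\ref{canon}), let $\theta^*$ be $\theta$ with its first coordinate replaced by $\theta_1^*=(\theta_1^2+2\rho)^{1/2}$. Then $\tau(\theta^*)-2\rho\lambda_1=\tau(\theta)$, so (\ref{add}) at $\theta^*$ shows that the set $D=\{x:Q(1-\alpha|x)<\tau(\theta)\}$ has $\gamma_{\theta^*}(D)\le\alpha$.

The set $D$ is invariant under a change of sign of $x_1$. The likelihood ratio of $\theta$ to $\theta^*$ based on $(|X_1|,X_2,\dots,X_p)$ is
\begin{equation}\label{fold}
\frac{e^{-\theta_1^2/2}\cosh(\theta_1x_1)}{e^{-\theta_1^{*2}/2}\cosh(\theta_1^*x_1)}\le e^{(\theta_1^{*2}-\theta_1^2)/2},
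\end{equation}
and the right side equals $\kappa$. Thus $\varepsilon_\alpha(\theta)=\gamma_\theta(D)\le\kappa\alpha$.

(b) Lemma \ref{bias}, applied to $-\tau$ with $\lambda=(\lambda_p)_-$, gives $P_\theta(\ell_\beta(X)>\tau(\theta))\le\beta$. Take $U=\{\tau\ge\tau(\theta)\}$ in Lemma \ref{boost}, so that $P_1=\varepsilon_\alpha(\theta)$ and $P_2=P_\theta(Q(\beta|X)>\tau(\theta))$. As $\ell_\beta\le Q(\beta|\cdot)$, Lemma \ref{spend} gives
$$1-C(\theta)\le P_1+\min(\beta,P_2).$$
This is at most $\alpha+\beta$ if $P_1\le\alpha$, and otherwise at most $P_1+\alpha\beta/P_1$ by Lemma \ref{boost}(b). The function $t+\alpha\beta/t$ increases on $[\alpha,\kappa\alpha]$ from $\alpha+\beta$ to $\kappa\alpha+\beta/\kappa$, and the claim follows.

(c) Part (a) applies to both $\tau$ and $-\tau$, so each tail error is at most $e\alpha/2$. If the larger one, $t$ say, exceeds $\alpha/2$, then Lemma \ref{boost}(b) bounds the other by $\alpha^2/(4t)$. Their sum is therefore at most $(e+e^{-1})\alpha/2$. \qed

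\begin{remark}\label{explicit}
When $\tr A\ge0$ we have $\Pi_0(\tau<\ell_\beta(x)|x)\le\beta$, so equality in (\ref{cond}) defines a spending function. With $\beta=\alpha/2$ it gives an explicit two-sided interval, with
$$l(x)=\max\{\ell_{\alpha/2}(x),\,Q_0(0|x)\},\qquad u(x)\le Q_0(1-\tfrac\alpha2\,|x).$$
Its coverage is at least $1-2.91\,\alpha$, and at least $1-\frac{3\alpha}2$ if $\tr A\ge\lambda_1$.
\end{remark}

\subsection{Optimality of the constant}

The factor $\kappa$ cannot be avoided by a better choice of spending function. A suitably placed boundary forces almost all of $\alpha$ into the upper tail, at exactly those observations where the upper tail is least reliable.

\begin{theorem}\label{lower}
For $\tau$ as in Section 4.1 and $p\ge2$,
$$\liminf_{\alpha\to0}\ \sup_c\frac{R(\tau,c,\alpha)}{\alpha}\ \ge\ \sup_{0<s<1}\ \prod_{i=2}^p\Big(1-s\frac{\lambda_i}{\lambda_1}\Big).$$
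\end{theorem}
{\bf Proof.} After an isometry of $\R^p$ and an increasing affine change of $\tau$, we may assume (\ref{canon}) with $\lambda_1=1$ and $V=\sum_{i\ge2}(\lambda_iy_i^2+b_iy_i)$, where $\lambda_ib_i=0$. Fix $s\in(0,1)$ and $K,\eta>0$. Put $z=z_\alpha$, $r=z/s$, and
$$\theta^1=(r,0,\dots,0),\qquad\theta^0=(r-z-K,0,\dots,0),\qquad c=\tau(\theta^0).$$
Write $x=(r-z+\xi/z,\,w)$. We fix $(\xi,w)\in\R\times\R^{p-1}$ and let $\alpha\to0$.

Let $Y\sim N(x_1,1)$. For fixed $v$ we have $(r^2-v)^{1/2}-x_1=z-(\xi+sv/2+o(1))/z$. The negative tail of $Y$ contributes $o(\alpha)$, so
\begin{equation}\label{lim}
\alpha^{-1}P(Y^2\ge r^2-v)\to e^{\xi+sv/2}.
\end{equation}
The left side of (\ref{lim}) is also $O(e^{sv/2})$ uniformly in $v\in\R$. To see this, tilt the law of $Y$ by $e^{sY^2/2}$. This produces $\tilde Y\sim N(r+o(1),(1-s)^{-1})$, with normalizing constant $Ee^{sY^2/2}=O(e^{(sr^2-z^2)/2})$. Hence, with $t=r^2-v$,
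$$P(Y^2\ge t)=O(e^{-z^2/2})\;e^{sv/2}\;E\big[e^{-s(\tilde Y^2-t)/2};\ \tilde Y^2\ge t\big].$$
The variable $\tilde Y^2$ falls in any interval of unit length with probability $O(1/r)$. So the last expectation is $O(1/z)$, and $e^{-z^2/2}/z=O(\alpha)$, as required.

Since $s\lambda_i<1$, the quantity $M(w)=Ee^{sV(w+Z)/2}$ is finite, and dominated convergence gives $\gamma_x(\tau\ge r^2)/\alpha\to e^\xi M(w)$. Also $\gamma_x(\tau\ge c)\to\Phi(K)$. Therefore $x$ eventually belongs to the set $B$ of Lemma \ref{two} whenever $e^\xi M(w)<\Phi(K)$. In the variables $(\xi,w)$, the integrand of that lemma divided by $\alpha$ is
$$(z\alpha)^{-1}\min\{\eta\,\phi(K+\xi/z),\ \phi(z-\xi/z)\}\,\phi_{p-1}(w)\ \to\ e^\xi\phi_{p-1}(w).$$
By Fatou's lemma,
$$\liminf_{\alpha\to0}\frac{R(\tau,c,\alpha)}\alpha\ge\frac{\Phi(K)}{1+\eta}\,E\frac1{M(Z)} .$$
Finally, $M(w)$ is a product over coordinates. If $\lambda_i\ne0$, the $i$th factor is $(1-s\lambda_i)^{-1/2}\exp\{s\lambda_iw_i^2/(2-2s\lambda_i)\}$. If $\lambda_i=0$, it is $\exp(sb_iw_i/2+s^2b_i^2/8)$. In both cases its reciprocal has mean $1-s\lambda_i$ under $N(0,1)$. Let $K\to\infty$ and $\eta\to0$. \qed

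\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] For each value of $\tr A/\lambda_1$ below $1$, the constant $\kappa$ is the smallest one for which $R(\tau,c,\alpha)\le\kappa\alpha$ holds in all dimensions. In particular, $R_2(\alpha)\le e\alpha$ and $R_2(\alpha)/\alpha\to e$ as $\alpha\to0$.
\item[(b)] For $\tau$ as in Section 4.1, a $1-\alpha$ credible interval with coverage at least $1-\alpha$ exists for all $c$ and all $\alpha\le1/2$ if and only if $\tr A\ge\lambda_1$.
\item[(c)] Let $\tau(\theta)=2\theta_1^2-\theta_2^2-\theta_3^2$. For each sufficiently small $\alpha$, there is a $c$ for which no $1-\alpha$ credible interval has minimum coverage $\frac{1-\alpha}{1+\alpha}$ or more.
\end{enumerate}
\end{corollary}
{\bf Proof.} Take $\lambda_2=\dots=\lambda_p=-\rho\lambda_1/(p-1)$. The bound in Theorem \ref{lower} is then $(1+\frac\rho{p-1})^{p-1}$, which tends to $\kappa$ as $p\to\infty$. Together with Theorem \ref{quad}(a), and the fact that $\varepsilon_\alpha\equiv\alpha$ for linear $\tau$, this proves (a). For $p=3$ and $\rho=1$ the bound is $9/4>2$, which proves (c). In (b), sufficiency is Theorem \ref{quad}(a). Conversely, if $\tr A<\lambda_1$ then $\sum_{i\ge2}\lambda_i<0$, and the product in Theorem \ref{lower} exceeds $1$ for small $s$. \qed

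\subsection{Polynomials of arbitrary degree}

\begin{theorem}\label{poly}
Let $k\ge1$ and $n=\lceil k/2\rceil$. As $\alpha\to0$,
$$R_k(\alpha)=\Phi\big(\Phi^{-1}(\alpha)+\sqrt2\,\zeta_n+o(1)\big)=\alpha\exp\big\{(2\zeta_n+o(1))\sqrt{\log(1/\alpha)}\big\}.$$
The same formula holds for the supremum of $\varepsilon_\alpha(\theta)$ over all $p$, all $\theta$, and all subharmonic polynomials of degree at most $k$.
\end{theorem}

The upper bound rests on a reduction to the plane.

\begin{lemma}\label{plane}
Let $\tau$ be subharmonic of degree at most $k$, and suppose that $\varepsilon_\alpha(\theta)>\delta>0$. Then there exist a polynomial $F$ on $\R^2$ of degree at most $k$, and numbers $\sigma\in[1,\sqrt2]$ and $t\in[0,z_{\delta/2}]$, such that
\begin{equation}\label{planar}
EF(\sigma W,W')>0\qquad\hbox{and}\qquad P\big(F(W-t,W')\ge0\big)<\alpha .
\end{equation}
\end{lemma}
{\bf Proof.} We may take $\theta=0$ and, by adding an idle coordinate, $p\ge2$. Let $f=\tau-\tau(0)+\eta$. For small $\eta>0$, the open set $D=\{x:\gamma_x(f\ge0)<\alpha\}$ has $\gamma_0(D)>\delta$. Subharmonicity gives $Ef(\sqrt2Z)\ge f(0)>0$. Lemma \ref{needle}, with $\psi$ the indicator of $D$ and $h(x)=Ef(x+Z)$, yields $a$ and $v$ with $|v|\le1$ such that
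$$P(a+Wv\in D)>\delta,\qquad Ef(a+Wv+Z)>0 .$$
Since $P(|W|>z_{\delta/2})=\delta$, the set $D$ contains a point $a-t\omega$, where $0\le t\le z_{\delta/2}$ and $\omega$ is a unit vector of which $v$ is a multiple.

Put $\sigma^2=1+|v|^2$. For $y$ in the hyperplane $\omega^\perp$, define
$$\psi(y)=P\big(f(a+(W-t)\omega+y)<0\big),\qquad h(y)=Ef(a+\sigma W\omega+y).$$
Here $\psi$ is lower semicontinuous by Fatou's lemma. Under the standard normal law on $\omega^\perp$, the means of $\psi$ and $h$ exceed $1-\alpha$ and $0$ respectively. A second use of Lemma \ref{needle} gives $a_1,v_1\in\omega^\perp$ for which these two inequalities hold under the law of $a_1+W'v_1$. Take $F(y_1,y_2)=f(a+a_1+y_1\omega+y_2v_1)$. \qed

\medskip
We also need Gauss quadrature (Szeg\H{o}, 1975, Section 3.4). Let $w_1<\dots<w_n=\zeta_n$ be the zeros of $He_n$. There are weights $\pi_i>0$ such that $Eg(W)=\sum_i\pi_ig(w_i)$ for all polynomials $g$ of degree below $2n$. If $g$ has degree at most $2n$ and $g_{2n}$ is its coefficient of $w^{2n}$, then subtracting $g_{2n}He_n^2$ gives
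\begin{equation}\label{gauss}
Eg(W)=\sum_{i=1}^n\pi_i\,g(w_i)+n!\,g_{2n}.
\end{equation}

\noindent{\bf Proof of Theorem \ref{poly}.} The two expressions agree by Mills' ratio. By Lemma \ref{spend}, it is enough to bound $\varepsilon_\alpha$ from above and $R_k$ from below.

\medskip
{\it Upper bound.} Fix $m>\sqrt2\zeta_n$. Suppose that, along a sequence $\alpha_j\to0$, there are problems with $\varepsilon_{\alpha_j}(\theta)>\delta_j=\Pb(z_j-m)$, where $z_j=z_{\alpha_j}$. Lemma \ref{plane} provides $F_j$, $\sigma_j$ and $t_j$, with
$$0\le t_j\le z_{\delta_j/2}=z_j-m+o(1).$$
Scale each $F_j$ so that its coefficient vector has unit length. Along a subsequence, $F_j\to F\not\equiv0$ and $\sigma_j\to\sigma\in[1,\sqrt2]$, and $EF(\sigma W,W')\ge0$.

We claim that $F\le0$ on the half-plane $\{y_1<m\}$. Otherwise there are $\eta>0$ and a closed square in $\{y_1\le m-2\eta\}$ on which $F_j>0$ for all large $j$. On this square, $|y_1+t_j|\le z_j-\eta$ for large $j$. The second part of (\ref{planar}) then shows that $\alpha_j=\Pb(z_j)$ is at least a positive constant times $\phi(z_j-\eta)$. This is impossible as $z_j\to\infty$, and the claim follows.

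Consequently the polynomial $g(w)=EF(\sigma w,W')$ is nonpositive on $(-\infty,m/\sigma)$, an open interval that contains all the nodes $w_i$. It is not identically zero, since $F$ would then vanish on a half-plane. Its degree is at most $2n$, and its sign near $-\infty$ shows that $g_{2n}\le0$. Every term on the right of (\ref{gauss}) is thus nonpositive, whereas $Eg(W)\ge0$, so all the terms vanish. Then $g$ has degree below $2n$, and each $w_i$ is both a zero and a local maximum of $g$, hence a multiple zero. This forces $g\equiv0$, a contradiction.

\medskip
{\it Lower bound.} Now put $m=\sqrt2\zeta_n$ and
$$f(y)=(y-m)\prod_{i<n}(y-\sqrt2w_i)^2,\qquad g(y)=Ef(y+\sqrt2W)=\sum_{j\ge0}\frac{f^{(2j)}(y)}{j!}.$$
Both have degree $2n-1\le k$, and $g(0)=0$ by (\ref{gauss}). For $(y,w)\in\R\times\R^q$ define
$$\tau_q(y,w)=g(y)+\sum_{j\ge1}\frac{(-1)^j\,g^{(2j)}(y)\,|w|^{2j}}{2^j\,j!\;q(q+2)\cdots(q+2j-2)} .$$
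This polynomial has degree $2n-1$. It is harmonic because $\Delta|w|^{2j}=2j(q+2j-2)|w|^{2j-2}$. If $q\to\infty$ and $|w|^2/q\to2$, then
\begin{equation}\label{clock}
\tau_q(y,w)\to\sum_{j\ge0}\frac{(-1)^jg^{(2j)}(y)}{j!}=f(y).
\end{equation}

Let $y_0=m-z_{\alpha/2}-1$. The polynomial $f$ has odd degree and positive leading coefficient, and so does $g-f$ unless it is zero. Hence, for small $\alpha$,
$$y_0\le-2,\qquad g(y_0)\le f(y_0)<0,\qquad f(y)\ge f(y_0)\ \hbox{ for all }y\ge y_0.$$
Fix such an $\alpha$. Take $\theta^1=(0,0)$, $\theta^0=(y_0,0)$ and $c=\tau_q(\theta^0)=g(y_0)$, so that $c<0=\tau_q(\theta^1)$.

Under both parameter values, $X=(X_1,\tilde X)$ with $\tilde X\sim N_q(0,I_q)$ independent of $X_1$. The last $q$ coordinates of a flat-prior posterior draw are $\tilde X+Z$, and $|\tilde X+Z|^2/q\to2$ in probability. Fix $x_1\in(y_0,y_0+1)$. Since $f(x_1+W)$ has no atoms, (\ref{clock}) gives, in probability as $q\to\infty$,
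\begin{align*}
\gamma_{(x_1,\tilde X)}(\tau_q\ge0)&\to P(f(x_1+W)\ge0)=\Pb(m-x_1)<\alpha/2,\\
\gamma_{(x_1,\tilde X)}(\tau_q\ge c)&\to P(f(x_1+W)\ge c)\ge P(x_1+W\ge y_0)>1/2 .
\end{align*}
So, with probability tending to one, $[c,0]$ has credibility greater than $1-\alpha$. Moreover $\phi(x_1-y_0)\ge\phi(x_1)$ for these $x_1$. Lemma \ref{two} with $\eta=1$ now yields
$$R_k(\alpha)\ge\tfrac12\{\Phi(y_0+1)-\Phi(y_0)\}\ge\tfrac14\Phi(m-z_{\alpha/2})=\Phi(m-z_\alpha+o(1)),$$
which completes the proof. \qed

\begin{remark}\label{cubic}
The condition on the Laplacian cannot be dropped, even when $c=-\infty$. Take the cubic $\tau(y,w)=y(2-|w|^2/q)$ on $\R\times\R^q$, and the points $(\pm\delta,0)$, at which $\tau=\pm2\delta$. Under either point, the value of $\tau$ at a posterior draw tends to $0$ in probability as $q\to\infty$. So the credibility of $[-2\delta,2\delta]$ tends to $1$ in probability, and Lemma \ref{two} gives $\liminf_qR(\tau,-\infty,\alpha)\ge\Pb(\delta)$ for every $\delta>0$. However small $\alpha$ is, no coverage above $1/2$ can be guaranteed for all cubics.
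\end{remark}

\subsection{Unknown variance}

Let $X\sim N_p(\theta,\sigma^2I_p)$ and $\nu S^2/\sigma^2\sim\chi^2_\nu$ be independent, and use the prior $1/\sigma$, truncated to $\tau(\theta)\ge c$. Define $Q$ and $\varepsilon_\alpha$ from the untruncated prior as before. Lemma \ref{spend} remains valid with the same proof.

\begin{theorem}\label{unknown}
Let $\tau$ be as in Section 4.1 and $\alpha\le\Pb(\sqrt\rho)$. For all $p$, $\nu$, $\theta$ and $\sigma$,
$$\varepsilon_\alpha(\theta,\sigma)\le\frac{e^{\rho/2}}{2\Pb(\sqrt\rho)}\,\alpha .$$
The factor equals $1$ if $\tr A\ge\lambda_1$, and is less than $5.2$ if $\tr A\ge0$.
\end{theorem}
{\bf Proof.} Use the coordinates (\ref{canon}), and put $U=\{\tau\ge\tau(\theta)\}$ and $d(x)=d(x,U)$. For $y\in U$ and $v>0$, let $y^*$ be $y$ with its first coordinate replaced by $\pm(y_1^2+\rho v^2)^{1/2}$. Then $E\tau(y^*+vZ)\ge\tau(\theta)+\lambda_1v^2$, so Lemma \ref{median} gives
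\begin{equation}\label{half}
P(y^*+vZ\in U)\ge\tfrac12 .
\end{equation}
First take $y=\theta$ and $v=\sigma$. As $d$ is even in $x_1$, it follows from (\ref{half}), (\ref{iso}) and (\ref{fold}) that
\begin{equation}\label{dist}
P_{\theta,\sigma}(d(X)>\sigma r)\le e^{\rho/2}\,\Pb(r),\qquad r\ge0.
\end{equation}
Next take $y$ to be a point of $U$ nearest to $x$, and give $y_1^*$ the sign of $x_1$. Then $|y^*-x|^2\le d(x)^2+\rho v^2$. By (\ref{half}) and (\ref{shift}),
$$P(x+vZ\in U)\ge\Pb\big(\sqrt{d(x)^2/v^2+\rho}\,\big)\ge2\Pb(\sqrt\rho)\,\Pb(d(x)/v),$$
where the last step holds because the $\chi_1^2$ survival function is log-convex.

Averaging over the posterior law of the scale $v$ shows that $U$ has posterior probability at least $2\Pb(\sqrt\rho)\,\bar T_\nu(d(X)/S)$, where $\bar T_\nu$ is the Student survival function. If this posterior probability is less than $\alpha$, then $d(X)>tS$, where $t\ge0$ solves $\bar T_\nu(t)=\alpha/\{2\Pb(\sqrt\rho)\}$. By (\ref{dist}) and independence, this event has probability at most $e^{\rho/2}E\Pb(tS/\sigma)=e^{\rho/2}\,\bar T_\nu(t)$. \qed

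\section{Examples}

\begin{enumerate}
\item[(A)] ({\bf Stein's example}) Let $\tau(\theta)=|\theta|^2$. The equal-tailed credible interval never covers $\tau(0)$, so its minimum coverage is zero. Here $\kappa=1$ and $\ell_{\alpha/2}(x)=Q(\alpha/2\,|x)-2p$. The interval of Remark \ref{explicit} uses the same posterior and has the same credibility, and its coverage is at least $1-\frac{3\alpha}2$ for all $p$ and $\theta$.

\item[(B)] ({\bf products and inner products of means}) Let $\theta=(\mu,\eta)$ and $\tau=\sum_j\mu_j\eta_j$, where $\mu$ and $\eta$ have independent normal estimators with arbitrary known covariance matrices. After standardization, $\tr A=0$. The equal-tailed flat-prior interval is the Monte Carlo interval for an indirect effect in mediation analysis (MacKinnon, Lockwood and Williams, 2004), whose coverage has been studied by simulation (e.g., Tofighi and Kelley, 2020). By Theorem \ref{quad}(c), the $95\%$ interval has coverage at least $92.28\%$, whatever the number of mediators and including at the singular point $\theta=0$. If the sign of the effect is known, Theorem \ref{quad}(b) applies with $c=0$.

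\item[(C)] ({\bf comparing two signal strengths}) Let $\tau=|\mu|^2-|\eta|^2$, with $\mu\in\R^{p_1}$, $\eta\in\R^{p_2}$ and $p_1>p_2\ge1$. This function is not convex, but $\tr A\ge\lambda_1$. Upper credible bounds therefore have at least nominal coverage, with or without the restriction $|\mu|\ge|\eta|$, and whether or not the common variance is known.

\item[(D)] ({\bf multilinear functions}) Products of $k$ independently estimated means, sums of such products, and $k\times k$ determinants are harmonic. Theorem \ref{poly} applies to both $\tau$ and $-\tau$. The unrestricted equal-tailed interval thus has non-coverage at most $\Phi(\Phi^{-1}(\alpha)+\sqrt2\zeta_{\lceil k/2\rceil}+o(1))$, uniformly in the coefficients and in the number of means.

\item[(E)] ({\bf false confidence}) Let $\tau$ be as in Section 4.1. By Theorem \ref{quad}(a), a false hypothesis $\{\tau<t\}$ receives flat-prior posterior probability above $1-\alpha$ with frequency at most $\kappa\alpha$. For hypotheses bounded by such quadrics, this gives a dimension-free bound on the severity that Martin (2024) asks about.
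\end{enumerate}

\section{Concluding remarks}

In the normal model, coverage guarantees for credible intervals do not depend on the existence of a pivot. For polynomials it suffices that the Laplacian be nonnegative. The price of curvature is then free of the dimension: it is a factor $e$ in the error rate for quadratics, and a shift of $\sqrt2\zeta_{\lceil k/2\rceil}$ on the normal quantile scale in degree $k$. No spending function lowers either price over the class considered.

Unlike the results of MS, ours rely on normality. Theorem \ref{poly} is uniform in the dimension but asymptotic in $\alpha$, and it does not supply a numerical bound at conventional levels for $k\ge3$; Lemma \ref{plane} bounds the error at a fixed level by means of a problem in two variables. Finally, the optimality of $e$ uses the restriction on $\tau$. We have not determined the best constant for unrestricted quadratics, nor for unknown variance.

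\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Balch, M.S., Martin, R. and Ferson, S. (2019). Satellite conjunction analysis and the false confidence theorem. {\it Proceedings of the Royal Society A}, {\bf 475}, 20180565.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. {\it Inventiones Mathematicae}, {\bf 30}, 207--216.

Duisters, K. and Schmidt-Hieber, J. (2020). On frequentist coverage of Bayesian credible sets for estimation of the mean under constraints. arXiv:2003.04406.

Efron, B. and Tibshirani, R. (1998). The problem of regions. {\it Annals of Statistics}, {\bf 26}, 1687--1718.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. {\it Geometric and Functional Analysis}, {\bf 23}, 532--569.

Fraser, D.A.S. (2011). Is Bayes posterior just quick and dirty confidence? {\it Statistical Science}, {\bf 26}, 299--316.

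Ghashim, E., Marchand, \'E. and Strawderman, W.E. (2016). On a better lower bound for the frequentist probability of coverage of Bayesian credible intervals in restricted parameter spaces. {\it Statistical Methodology}, {\bf 31}, 43--57.

Klartag, B. (2018). Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. {\it Journal of Geometric Analysis}, {\bf 28}, 2008--2027. arXiv:1702.02315.

Kuelbs, J. and Li, W.V. (1998). Some shift inequalities for Gaussian measures. In {\it High Dimensional Probability}, Birkh\"auser, 233--243.

Kwapie\'n, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In {\it Probability in Banach Spaces 9}, Birkh\"auser, 271--272.

MacKinnon, D.P., Lockwood, C.M. and Williams, J. (2004). Confidence limits for the indirect effect: distribution of the product and resampling methods. {\it Multivariate Behavioral Research}, {\bf 39}, 99--128.

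Marchand, \'E. and Strawderman, W.E. (2006). On the behavior of Bayesian credible intervals for some restricted parameter space problems. {\it IMS Lecture Notes--Monograph Series}, {\bf 50}, 112--126.

Marchand, \'E. and Strawderman, W.E. (2013). On Bayesian credible sets in restricted parameter space problems and lower bounds for frequentist coverage. arXiv:1208.0028; journal version in {\it Electronic Journal of Statistics}, {\bf 7}, 1419--1431.

Marchand, \'E., Strawderman, W.E., Bosa, K. and Lmoudden, A. (2008). On the frequentist coverage of Bayesian credible intervals for lower bounded means. {\it Electronic Journal of Statistics}, {\bf 2}, 1028--1042.

Martin, R. (2024). Which statistical hypotheses are afflicted with false confidence? arXiv:2404.16228.

Roe, B. and Woodroofe, M. (2000). Setting confidence belts. {\it Physical Review D}, {\bf 63}, 013009.

Stein, C. (1959). An example of wide discrepancy between fiducial and confidence intervals. {\it Annals of Mathematical Statistics}, {\bf 30}, 877--880.

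Sudakov, V.N. and Tsirelson, B.S. (1974). Extremal properties of half-spaces for spherically invariant measures. {\it Zapiski Nauchnykh Seminarov LOMI}, {\bf 41}, 14--24.

Szeg\H{o}, G. (1975). {\it Orthogonal Polynomials}, 4th edition. American Mathematical Society, Providence.

Tofighi, D. and Kelley, K. (2020). Indirect effects in sequential mediation models: evaluating methods for hypothesis testing and confidence interval formation. {\it Multivariate Behavioral Research}, {\bf 55}, 188--210.

Zhang, T. and Woodroofe, M. (2003). Credible and confidence sets for restricted parameter spaces. {\it Journal of Statistical Planning and Inference}, {\bf 115}, 479--490.
}

\end{document}
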